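\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzero}{\boldsymbol{0}}

\begin{document}

\title{\bf A Short Proof that Rotation Sparsifies the Fisher Linear Discriminant}
\author{Claude}
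\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse versions of linear discriminant analysis need coordinates in which the Fisher direction is nearly sparse. Hao, Dong and Fan proved that the principal components of a weighted total covariance matrix supply such coordinates when the within-class covariance is quasi-spiked. Their proof compares the model with an exactly spiked one, establishes an eigenvalue gap for both, and applies the Davis--Kahan theorem. We give a short, self-contained proof with none of these steps. The idea is to multiply the total covariance matrix by two particular vectors and observe that both products reveal the mean difference. The resulting bound implies the original one, and it depends linearly on the spread of the small eigenvalues where the original has a square root. The same lemma sharpens their theorem on dimension reduction. A toy model shows that the new error term cannot be reduced by more than a factor of two in general.
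\end{abstract}

\section{Introduction}

Linear discriminant analysis (LDA) separates two classes by a hyperplane. If the classes are equally likely and have distributions $N(\bmu_1,\bSigma)$ and $N(\bmu_2,\bSigma)$ on $\mathbb{R}^p$, the probability of error is smallest for the Fisher rule, which puts $\bX$ in the first class when
\begin{equation}
\bbeta^{\top}\Big(\bX-\frac{\bmu_1+\bmu_2}{2}\Big)\geq0,
\qquad \bbeta=\bSigma^{-1}\bdelta,\quad \bdelta=\bmu_1-\bmu_2 .
\end{equation}
When $p$ is much larger than the sample size, the plug-in version of this rule can be no better than a coin toss \citep{BL}. The methods of \citet{CL}, \citet{FFT} and \citet{MZY} avoid this failure, provided that $\bbeta$ is nearly sparse.

Sparsity depends on the coordinate system. \citet{HDF} proposed to work in an eigenbasis of the weighted total covariance matrix
\[
\bT=\bSigma+\rho\bdelta\bdelta^{\top},\qquad \rho>0 .
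\]
They showed that $\bbeta$ has at most $k+1$ nonzero coordinates in this basis if all but the $k$ largest eigenvalues of $\bSigma$ coincide, as in the spiked model of \citet{J}. Their main result, Theorem 2 of their paper, bounds the $\ell_1$-norm of the rotated $\bbeta$ when the small eigenvalues only lie within $\epsilon$ of each other. \citet{NHD} extended the exactly spiked result to several classes. \citet{CT}, also under exact spiking, analyzed a classifier based on whitening and used the rotation in their experiments. For $\epsilon>0$ we know of no proof besides the original.

That proof is a perturbation argument. It replaces $\bSigma$ by an exactly spiked matrix $\bSigma_0$, solves the problem for $\bSigma_0$, and estimates $\bSigma^{-1}-\bSigma_0^{-1}$. It then compares the eigenspaces of the two total covariance matrices by the theorem of \citet{DK}. This requires a gap after the $(k+1)$st eigenvalue of each, which is obtained from a constrained minimization with a case analysis.

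In this paper we work with $\bT$ directly. Let $\bdelta_2$ be the part of $\bdelta$ orthogonal to the $k$ leading eigenvectors of $\bSigma$, and let $\gamma=\bdelta^{\top}\bSigma^{-1}\bdelta$. The definition of $\bT$ gives
\begin{align}
\bT\bdelta_2-\bSigma\bdelta_2&=\rho\|\bdelta_2\|^2\,\bdelta, \label{id1}\\
\bT\bbeta&=(1+\rho\gamma)\,\bdelta. \label{id2}
\end{align}
Project both identities on the last $p-k-1$ eigenvectors of $\bT$. On the left of (\ref{id1}), $\bT$ and $\bSigma$ then act as nearly the same scalar, so the projection of $\bdelta$ is of order $\epsilon$. By (\ref{id2}), so is the projection of $\bbeta$. No auxiliary model, gap estimate or perturbation theorem is needed.

The ingredients are classical. Identity (\ref{id2}) is the familiar fact that the total and within-class covariances define the same discriminant direction. For $\epsilon=0$, our use of (\ref{id1}) amounts to the deflation of a repeated eigenvalue in a rank-one update \citep{BNS}. We shift both matrices by the midpoint of a spectral interval, a device taken from the proof of the $\sin\theta$ theorem of \citet{DK}. There it gives a lower bound for separated spectra, and here it gives an upper bound for spectra in a common interval. That leading principal components approximately contain the means of a mixture, with no gap assumption, is known from \citet{VW} and \citet{KSV}. Our contribution is to combine these ideas, through the test vector $\bdelta_2$, into a short proof of a stronger theorem.

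Section 2 states the sparsity theorems and checks that they contain the original ones. Section 3 treats dimension reduction, and Section 4 tests the bound on a toy model. The proofs are collected in the appendix. Theorems are numbered as their counterparts in the arXiv version of \citet{HDF}. For a vector, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the $\ell_1$-norm and $\|\cdot\|_0$ counts nonzero entries.

\section{Oracle rotations and their sparsity}

Throughout, $\bSigma$ is positive definite, $\bdelta\neq\bzero$ and $\rho>0$. Let $\bxi_1,\dots,\bxi_p$ be orthonormal eigenvectors of $\bSigma$ with eigenvalues $\lambda_1\geq\cdots\geq\lambda_p$, and put $\lambda_0=\infty$. Let $\bU$ be any orthogonal matrix with
\[
\bU^{\top}\bT\bU=\mathrm{diag}(\eta_1,\dots,\eta_p),\qquad \eta_1\geq\cdots\geq\eta_p .
\]
Fix an integer $0\leq k<p$. Set $\bW_1=\mathrm{span}\{\bxi_1,\dots,\bxi_k\}$ and $\bW_2=\bW_1^{\perp}$, and let $\bdelta_1,\bdelta_2$ be the projections of $\bdelta$ on these spaces. Split $\bU=(\bU_1\ \bU_2)$ after column $k+1$. If $k=p-1$, then $\bU_2$ is empty and norms involving it are zero.

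\medskip
{\bf Condition 1} (Spiked covariance): $\lambda_k>\lambda_{k+1}=\lambda_p$.

\begin{theorem}\label{thm1}
Condition 1 implies $\bU_2^{\top}\bbeta=\bzero$, and hence $\|\bU^{\top}\bbeta\|_0\leq k+1$.
\end{theorem}

This is Theorem 1 of \citet{HDF}. We include it for completeness and do not use it to prove the main theorem, in which the small eigenvalues may differ.

\medskip
{\bf Condition 2} (Quasi-spiked covariance): $\lambda_k-\lambda_{k+1}\geq d>0$ and $\lambda_{k+1}-\lambda_p\leq\epsilon$.

\begin{theorem}\label{thm2}
{\rm (I)} Suppose that $\bdelta\in\bW_1$ and $\lambda_k>\lambda_{k+1}$. Then $\|\bU^{\top}\bbeta\|_0\leq k$ and $\|\bU^{\top}\bbeta\|_1/\|\bU^{\top}\bbeta\|\leq\sqrt{k}$.

{\rm (II)} Suppose that $\bdelta\notin\bW_1$ and Condition 2 holds, and put $\tilde d=d\rho\|\bdelta_2\|^2/(d+\rho\|\bdelta\|^2)$. Then
\begin{equation}\label{new}
\frac{\|\bU^{\top}\bbeta\|_1}{\|\bU^{\top}\bbeta\|}
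\leq\sqrt{k+1}+\sqrt{p-k-1}\left(\frac{\epsilon}{\lambda_p}+\frac{\lambda_p+\epsilon}{\lambda_p}\cdot\frac{\epsilon}{\tilde d}\right).
\end{equation}
\end{theorem}

Part (I) is as in \citet{HDF}. In part (II) they assume also that $\epsilon<\tilde d/2$, and conclude that
\begin{equation}\label{old}
\frac{\|\bU^{\top}\bbeta\|_1}{\|\bU^{\top}\bbeta\|}
\leq\sqrt{k+1}+\sqrt{p-k-1}\,\frac{\lambda_p+\epsilon}{\lambda_p}\left(\frac{\epsilon}{\lambda_p}+\sqrt{\frac{\epsilon}{\tilde d-2\epsilon}}\right).
\end{equation}
Under that assumption (\ref{new}) implies (\ref{old}) term by term, because
\[
1\leq\frac{\lambda_p+\epsilon}{\lambda_p}
\qquad\text{and}\qquad
\frac{\epsilon}{\tilde d}\leq\sqrt{\frac{\epsilon}{\tilde d}}\leq\sqrt{\frac{\epsilon}{\tilde d-2\epsilon}} .
\]
Thus Theorem~\ref{thm2} contains the original theorem with its constants. The next statement can be read off from (\ref{new}).

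\begin{corollary}
In the setting of part {\rm (II)}, if $k\geq1$ and both $\epsilon/\lambda_p$ and $\epsilon/\tilde d$ are $O(\sqrt{k/p})$, then $\|\bU^{\top}\bbeta\|_1/\|\bU^{\top}\bbeta\|=O(\sqrt{k})$.
\end{corollary}

When $k\ll p$, the same conclusion follows from (\ref{old}) only if $\epsilon/\tilde d=O(k/p)$.

\medskip
{\bf Remark 1} (No gap is needed). The proof of part (II) uses $\lambda_k-\lambda_{k+1}\geq d$ only through $\lambda_k\geq d$. For $k\geq1$ one may therefore take $d=\lambda_k$ in (\ref{new}), even if $\lambda_k=\lambda_{k+1}$.

\section{A Bound for Dimension Reduction}

The rotate-and-solve procedure of \citet{HDF} runs a sparse classifier on the rotated data, possibly after discarding the last coordinates. The error of the Fisher rule is a decreasing function of $\gamma$. If only $\bU_1^{\top}\bX$ is kept, $\gamma$ is replaced by
\[
\gamma_1=(\bU_1^{\top}\bdelta)^{\top}(\bU_1^{\top}\bSigma\bU_1)^{-1}(\bU_1^{\top}\bdelta).
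\]
The lemma behind Theorem~\ref{thm2} also bounds this quantity from below.

\begin{theorem}\label{thm3}
Suppose that the $(k+1)$st largest eigenvalue of $\bA=\sum_{i=1}^k\lambda_i\bxi_i\bxi_i^{\top}+\rho\bdelta\bdelta^{\top}$ exceeds $a\lambda_{k+1}$, where $a>1$. Then
\[
\|\bU_1^{\top}\bdelta\|^2\geq(1-a^{-2})\|\bdelta\|^2
\qquad\text{and}\qquad
\gamma_1\geq(1-a^{-2})\|\bdelta\|^2/\lambda_1 .
\]
\end{theorem}

Theorem 3 of \citet{HDF} requires $a>2$ and has the smaller factor $(a-2)^2/(a-1)^2$ in place of $1-a^{-2}$. Like the originals, Theorems~\ref{thm1}--\ref{thm3} concern the population rotation and do not address its estimation from data.

\section{A Toy Model}

To see how much is lost in (\ref{new}), we take a model that can be solved exactly. Fix $\rho>0$, $p\geq3$ and $k=1$. For $0<h<1$ let
\[
\bB=\begin{pmatrix}1&h\\ h&1\end{pmatrix},\qquad
\bM=\begin{pmatrix}1+\rho&h\\ h&1\end{pmatrix},
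\]
and let $\eta\in[1-h,1]$ be the smaller eigenvalue of $\bM$. Take the block diagonal matrix $\bSigma=\mathrm{diag}(2/h,\bB,\eta\bI_{p-3})$ and the coordinate vector $\bdelta=\be_2$. Then $\lambda_p=1-h$ and $\bdelta_2=\bdelta$, and Condition 2 holds with $\epsilon=2h$ and $d=2/h-1-h$. As $h\to0$ we have $\tilde d\to\rho$, so the error term in (\ref{new}), that is, the term added to $\sqrt{k+1}$, is asymptotic to $2h(1+1/\rho)\sqrt{p-2}$.

In this model $\bT=\mathrm{diag}(2/h,\bM,\eta\bI_{p-3})$, and $\bbeta$ is parallel to $\be_2-h\be_3$. The columns of $\bU_1$ span the same plane as $\be_1$ and $\be_2\cos\theta+\be_3\sin\theta$, where $\theta=\frac12\arctan(2h/\rho)$. The orthogonal complement of this plane is a single eigenspace of $\bT$, so $\bU_2$ may be chosen to make all entries of $\bU_2^{\top}\bbeta$ equal. For that choice,
\[
\frac{\|\bU_2^{\top}\bbeta\|_1}{\|\bbeta\|}=\sqrt{p-2}\,\sin(\theta+\arctan h)\sim h(1+1/\rho)\sqrt{p-2}.
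\]
Taking $h$ small and then $p$ large shows that (\ref{new}) becomes false if its error term is multiplied by any constant below $1/2$.

\section{Appendix}

{\bf Proof of Theorem~\ref{thm1}}: The matrix $\bT-\lambda_p\bI$ is the sum of the positive semidefinite matrices $\bSigma-\lambda_p\bI$ and $\rho\bdelta\bdelta^{\top}$, and has rank at most $k+1$. Each column $\bu$ of $\bU_2$ is therefore in its kernel, and so in the kernel of both summands. Hence $\bu^{\top}\bSigma^{-1}\bdelta=\lambda_p^{-1}\bu^{\top}\bdelta=0$. \hfill$\blacksquare$

\medskip
Theorems~\ref{thm2} and \ref{thm3} rest on one lemma, which requires neither Condition 1 nor Condition 2. Its first assertion is a case of the interlacing inequalities of \citet{W}, and we include the standard argument. Write $\bD_2=\mathrm{diag}(\eta_{k+2},\dots,\eta_p)$, so that $\bU_2^{\top}\bT=\bD_2\bU_2^{\top}$.

\begin{lemma}\label{lem}
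The diagonal entries of $\bD_2$ lie in $[\lambda_p,\lambda_{k+1}]$, and
\[
\rho\,\|\bdelta_2\|\,\|\bU_2^{\top}\bdelta\|\leq\lambda_{k+1}-\lambda_p .
\]
\end{lemma}

{\bf Proof of Lemma~\ref{lem}}: We may assume $k\leq p-2$. Since $\bT-\bSigma$ is positive semidefinite, $\eta_p\geq\lambda_p$. The span of the first $k+2$ columns of $\bU$ contains a unit vector $\bx$ orthogonal to $\bxi_1,\dots,\bxi_k,\bdelta$, so $\eta_{k+2}\leq\bx^{\top}\bT\bx=\bx^{\top}\bSigma\bx\leq\lambda_{k+1}$.

Write $[\lambda_p,\lambda_{k+1}]=[c-r,c+r]$. Multiplying (\ref{id1}) by $\bU_2^{\top}$ gives
\[
\rho\|\bdelta_2\|^2\,\bU_2^{\top}\bdelta=(\bD_2-c\bI)\bU_2^{\top}\bdelta_2-\bU_2^{\top}(\bSigma-c\bI)\bdelta_2 .
\]
The eigenvalues of $\bD_2$, and those of $\bSigma$ on $\bW_2$, are within $r$ of $c$. Each term on the right thus has norm at most $r\|\bdelta_2\|$. Dividing by $\|\bdelta_2\|$ gives the inequality, which is trivial if $\bdelta_2=\bzero$. \hfill$\blacksquare$

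\medskip
{\bf Proof of Theorem~\ref{thm2}}:

{\bf Part I} (essentially as in the original): If $\bdelta\in\bW_1$, then $\bT$ preserves $\bW_1$ and agrees with $\bSigma$ on $\bW_2$. Its eigenvalues are at least $\lambda_k$ on $\bW_1$ and at most $\lambda_{k+1}<\lambda_k$ on $\bW_2$. So the first $k$ columns of $\bU$ span $\bW_1$, which contains $\bbeta=\bSigma^{-1}\bdelta$. This is the $\ell_0$ bound, and the Cauchy--Schwarz inequality gives the $\ell_1$ bound.

{\bf Part II:} Since $\lambda_k\geq d$ and $1/\rho+\|\bdelta\|^2/d=\|\bdelta_2\|^2/\tilde d$,
\[
\frac1\rho+\gamma=\frac1\rho+\bdelta_1^{\top}\bSigma^{-1}\bdelta_1+\bdelta_2^{\top}\bbeta
\leq\frac{\|\bdelta_2\|^2}{\tilde d}+\|\bdelta_2\|\,\|\bbeta\| .
\]
Also $\|\bdelta_2\|\leq(\lambda_p+\epsilon)\|\bbeta\|$, because $\bdelta_2$ is the image under $\bSigma$ of the projection of $\bbeta$ on $\bW_2$. By (\ref{id2}), $\bD_2\bU_2^{\top}\bbeta=(1+\rho\gamma)\bU_2^{\top}\bdelta$. Lemma~\ref{lem} and these two estimates now give
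\[
\|\bU_2^{\top}\bbeta\|
\leq\frac{1+\rho\gamma}{\lambda_p}\cdot\frac{\epsilon}{\rho\|\bdelta_2\|}
\leq\frac{\epsilon}{\lambda_p}\left(\|\bbeta\|+\frac{\|\bdelta_2\|}{\tilde d}\right)
\leq\frac{\epsilon}{\lambda_p}\left(1+\frac{\lambda_p+\epsilon}{\tilde d}\right)\|\bbeta\| .
\]
By the Cauchy--Schwarz inequality, $\|\bU^{\top}\bbeta\|_1\leq\sqrt{k+1}\,\|\bbeta\|+\sqrt{p-k-1}\,\|\bU_2^{\top}\bbeta\|$. Dividing by $\|\bbeta\|=\|\bU^{\top}\bbeta\|$ yields (\ref{new}). \hfill$\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{thm3}}: The span of $k+1$ leading eigenvectors of $\bA$ contains a unit vector $\bx\in\bW_2$, so
\[
a\lambda_{k+1}<\bx^{\top}\bA\bx=\rho(\bx^{\top}\bdelta_2)^2\leq\rho\|\bdelta_2\|^2 .
\]
Lemma~\ref{lem} gives $\|\bU_2^{\top}\bdelta\|\leq\lambda_{k+1}/(\rho\|\bdelta_2\|)\leq\|\bdelta\|/a$. The first claim follows because $\|\bU_1^{\top}\bdelta\|^2=\|\bdelta\|^2-\|\bU_2^{\top}\bdelta\|^2$. The second follows from the first, since the eigenvalues of $\bU_1^{\top}\bSigma\bU_1$ lie in $(0,\lambda_1]$. \hfill$\blacksquare$

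\end{document}
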